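\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{url}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\keywords}[1]{\par\smallskip\noindent\textbf{Keywords:} #1}

\begin{document}
\title{Hamming Embedding, Soft LSH and\\ Subpolynomial Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Soft LSH and Subpolynomial Dimension Reduction}
\institute{}
\maketitle

\begin{abstract}
Every $n$-point subset of Hamming space, or of $\ell_1$, embeds with
distortion $1+\eps$ into a normed space of dimension $n^{o(1)}$. When the
target is $\ell_1$ itself, polynomial dimension is known to be necessary for
every constant distortion. Our norm is a maximum of a few $\ell_1$ norms, and
we determine, up to a constant in the exponent, how the dimension depends on
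their number. The main tool is a soft form of locality sensitive hashing.
\keywords{Hamming Embedding, LSH, Dimension Reduction, $\ell_1$ Metrics}
\end{abstract}

\section{Introduction}

The purpose of hashing a collection of objects is to replace them by short
vectors from which their distances can be read off. For Euclidean data, the
Johnson--Lindenstrauss lemma \cite{JL} does this with $O(\log n)$ coordinates
and small relative error. It is natural to ask what can be done for Hamming
distances and, more generally, for $\ell_1$ metrics. These are exactly the
nonnegative combinations of clusterings, and so, up to scale, exactly the
distances that have a Locality Sensitive Hashing (LSH) scheme in the sense of
Charikar \cite{Charikar}.

Neyshabur, Makarychev and Srebro \cite{NMS} studied these combinations of
clusterings, and the short codes that one obtains by sampling from them. Such
codes have small \emph{additive} error. For \emph{relative} error there is a
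well-known obstruction: Brinkman and Charikar \cite{BC} proved that an
embedding into $\ell_1^d$ with constant distortion may need $d=n^{\Omega(1)}$.
Their theorem leaves open whether the obstruction lies in the data or in the
choice of $\ell_1$ as the norm by which the codes are compared. We recall the
problem and the earlier work in Section~\ref{s:hamming}.

In Section~\ref{s:soft} we introduce soft LSH schemes, whose hash functions
take values in $[0,1]$ and are Lipschitz. Sampling from such a scheme preserves
a whole range of distances and expands no distance by more than a factor close
to one. In Section~\ref{s:tables} we consider codes made of several tables of
hash values, and prove lower bounds for them.

Our main result (Theorem~\ref{t:main} in Section~\ref{s:main}) is that the
polynomial obstruction lies in the choice of norm. For fixed $\eps>0$, every
$n$-point $\ell_1$ metric is within a factor $1+\eps$ of the maximum of $m$
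metrics, each induced by $\ell_1^d$ with $d=n^{1/(m-1)+o(1)}$. Letting $m$
grow, we get an embedding with distortion $1+\eps$ into a normed space of
dimension
\[
  n^{O(\log\log\log n/\log\log n)} .
\]
We know of no earlier bound of the form $n^{o(1)}$, for any constant distortion
and any target norm.

\section{Clustering and Hamming Embedding}
\label{s:hamming}

Throughout, $S$ is a set of $n\ge16$ objects, logarithms are to base $2$, and
implied constants are absolute unless we say otherwise. For $0<\eps<1$ we write
\[
  \eta=\eta(n,\eps)=\frac{\log(\eps^{-1}\log\log n)}{\eps\log\log n}.
\]
For fixed $\eps$ this tends to $0$ as $n\to\infty$. Each of $1/\eps$, $\log n$
and $2^{\sqrt{\log n}}$ is $n^{O(\eta)}$, and dividing $\eps$ by a constant
changes $\eta$ by at most a constant factor.

\subsection{Combinations of Clusterings}

Let $\Omega$ be a finite set with positive weights $\mu(\omega)$, and for each
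$\omega\in\Omega$ let $h_\omega:S\to\{0,1\}$ be a binary clustering. Write
$h(x)=(h_\omega(x))_{\omega\in\Omega}$. For $z\in\RR^\Omega$ let
$\norm{z}_\mu=\sum_\omega\mu(\omega)|z_\omega|$ and
$\norm{z}_\infty=\max_\omega|z_\omega|$. An \emph{$\ell_1$ metric} on $S$ is a
function of the form
\begin{equation}\label{e:cuts}
  D(x,y)=\norm{h(x)-h(y)}_\mu=\mu\{\omega: h_\omega(x)\ne h_\omega(y)\}.
\end{equation}
We allow distinct objects to be at distance zero. Hamming distances have this
form, and so do the distances in any finite subset of $\ell_1$ or $L_1$, as one
sees by thresholding each coordinate. If a similarity $\mathrm{sim}$ with
$\mathrm{sim}(x,x)=1$ has a binary $\alpha$-LSH in the sense of \cite{NMS},
then $(1-\mathrm{sim}(x,y))/2=\alpha\,\PP[h_\omega(x)\ne h_\omega(y)]$, which
is \eqref{e:cuts} with $\mu(\Omega)=\alpha$.

\subsection{Dimension Reduction}

A map $F$ from $S$ into a normed space has \emph{distortion} at most $\beta$
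if, after rescaling,
\[
  D(x,y)\le\norm{F(x)-F(y)}\le\beta D(x,y)\qquad\text{for all }x,y\in S .
\]
The asymmetric codes of \cite{NMS} give no extra power here: if $x$ and $y$ are
encoded by different maps, then $D(x,x)=0$ forces the two maps to agree.

For the target $\ell_1^d$, dimension $O(n/\eps^2)$ suffices for distortion
$1+\eps$ \cite{NR}. Dimension $n^{\Omega(1/\beta^2)}$ is necessary for
distortion $\beta$ \cite{BC,LN04}, and $n^{1-O(1/\log(1/\eps))}$ is necessary
for distortion $1+\eps$ \cite{ACNN,Regev}. The first lower bound persists when
the target may be any subspace of the trace-norm space \cite{NPS}.

If the target norm is arbitrary, then every $n$-point metric embeds with
distortion $2k-1$ in dimension $O(kn^{1/k}\log n)$, and general metrics need
dimension $n^{\Omega(1/k)}$ \cite{Matousek}; see \cite{Naor} for a survey.
Subpolynomial dimension was recently obtained for subsets of $L_p$ with fixed
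$1<p<\infty$, with target $\ell_p^d$ \cite{OpenAI}. By the lower bounds above,
that statement is false at $p=1$.

\section{Soft Locality Sensitive Hashing}
\label{s:soft}

Sampling a few of the clusterings in \eqref{e:cuts} fails on close pairs. Such
a pair is rarely separated, but when it is, its estimated distance is far too
large. We therefore replace the clusterings by functions that change gradually.

\subsection{Softening an LSH}

An {\bf $(\eps,r,L)$-softening} of $h$ is a map $\psi:S\to[0,1]^\Omega$ such
that for all $x,y\in S$,
\begin{align}
  \norm{\psi(x)-h(x)}_\mu&\le r,\label{e:s1}\\
  \norm{\psi(x)-\psi(y)}_\mu&\le(1+\eps)D(x,y),\label{e:s2}\\
  \norm{\psi(x)-\psi(y)}_\infty&\le L\,D(x,y)/r.\label{e:s3}
\end{align}
For thresholds on the real line, one can replace each step by a ramp of width
$r$. In general, the usual smoothing by random partitions gives \eqref{e:s1}
and \eqref{e:s3}, but with a factor $O(\log n)$ in \eqref{e:s2}. That factor
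can be reduced to $1+\eps$ at a subpolynomial cost in $L$.

\begin{theorem}\label{t:soft}
For every $\ell_1$ metric \eqref{e:cuts}, every $r>0$ and every $0<\eps<1$,
the map $h$ has an $(\eps,r,L)$-softening with $1\le L\le n^{O(\eta)}$.
\end{theorem}

We prove this in Section~\ref{s:proofs}, independently of the statements in
between.

\subsection{Sampling from a Soft LSH}

\begin{theorem}\label{t:range}
Let $D$ be an $\ell_1$ metric on $S$, and let $\ell>0$, $\Delta\ge1$ and
$0<\eps\le1/10$. There is a map $f:S\to\ell_1^d$ with
$d\le\Delta\, n^{O(\eta)}$ such that
\begin{align*}
 \norm{f(x)-f(y)}_1&\le(1+3\eps)D(x,y)&&\text{for all }x,y,\\
 \norm{f(x)-f(y)}_1&\ge(1-9\eps)D(x,y)&&\text{if }\ell\le D(x,y)\le\Delta\ell .
\end{align*}
\end{theorem}

Embeddings that preserve a range of distances appear in \cite{KOR,OR,BG}, but
they may greatly expand distances below the range. Gottlieb and Krauthgamer
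\cite{GK} control all small distances when $D$ has bounded doubling dimension.
Theorem~\ref{t:range} makes no assumption on the $\ell_1$ metric.

\begin{proof}
Put $r=\eps\ell$, take $\psi$ and $L$ from Theorem~\ref{t:soft}, and let
\[
  w=\frac{\eps^2r}{18L\ln n},\qquad
  d=\Big\lceil\frac{2\Delta\ell}{\eps w}\Big\rceil
   =\Big\lceil\frac{36\Delta L\ln n}{\eps^4}\Big\rceil .
\]
By adding to $\Omega$ a coordinate on which $h$ and $\psi$ vanish, we may
assume that $\mu(\Omega)=Nw$ for a positive integer $N$. Call a pair
\emph{in range} if $\ell\le D(x,y)\le\Delta\ell$.

Draw $\omega_1,\dots,\omega_N$ independently from $\mu/\mu(\Omega)$. For
$z\in\RR^\Omega$ let $|z|=w\sum_k|z_{\omega_k}|$, which has mean
$\norm{z}_\mu$. If $\norm{z}_\mu\le B$ and $\norm{z}_\infty\le LB/r$, then each
summand lies in $[0,wLB/r]$, and Bernstein's inequality gives
\[
  \PP\big[\,\big||z|-\norm{z}_\mu\big|>\eps B\,\big]
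  \le2\exp\Big(-\frac{\eps^2r}{3wL}\Big)=2n^{-6}.
\]
Apply this to $\psi(x)-\psi(y)$ with $B=(1+\eps)D(x,y)$, to $\psi(x)-h(x)$ with
$B=r$, and, for pairs in range, to $h(x)-h(y)$ with $B=D(x,y)\ge r$. There are
at most $n^2$ such vectors up to sign. We may therefore fix a sample for which
\begin{equation}\label{e:sample}
  |\psi(x)-\psi(y)|\le(1+3\eps)D(x,y),\qquad |\psi(x)-h(x)|\le2r
\end{equation}
for all $x,y$, and $|h(x)-h(y)|$ is within $\eps D(x,y)$ of $D(x,y)$ for all
pairs in range.

Next choose buckets $b_1,\dots,b_N\in\{1,\dots,d\}$ independently and
uniformly, and define the linear map $H:\RR^\Omega\to\RR^d$ by
$(Hz)_b=w\sum_{k:\,b_k=b}z_{\omega_k}$. Let $f=H\psi$. We always have
$\norm{Hz}_1\le|z|$, so \eqref{e:sample} gives the upper bound.

Fix a pair in range, and let $s=|h(x)-h(y)|/w$ be the number of samples that
separate it. Then $\ell/(2w)\le s\le2\Delta\ell/w\le\eps d$. Go through these
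$s$ samples in order, and call one a \emph{repeat} if it shares its bucket with
an earlier one. Given the past, each is a repeat with probability at most
$\eps$. So the probability of more than $2\eps s$ repeats is at most
$e^{-\eps s/3}\le n^{-3}$. Fix the buckets so that this happens for no pair in
range.

A bucket that holds $k\ge2$ of the $s$ samples accounts for at least $k/2$
repeats. Hence at least $(1-4\eps)s$ buckets hold exactly one of them, and
\[
  \norm{H(h(x)-h(y))}_1\ge(1-4\eps)sw\ge(1-5\eps)D(x,y).
\]
By \eqref{e:sample}, replacing $h$ by $\psi$ changes the left side by at most
$4r\le4\eps D(x,y)$.\qed
\end{proof}

\section{Multiple Tables}
\label{s:tables}

To handle all distances we use several ranges, and so several tables of hash
values. A code with $m$ tables of length $d$ is a vector $z=(z_1,\dots,z_m)$
with $z_k\in\RR^d$. We compare codes in one of the norms
\[
  \norm{z}_{\ell_\infty^m(\ell_1^d)}=\max_k\norm{z_k}_1,\qquad
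  \norm{z}_{\ell_q^m(\ell_1^d)}=\Big(\sum_k\norm{z_k}_1^q\Big)^{1/q}.
\]
These spaces have dimension $md$. The following extension of the Lee--Naor
proof \cite{LN04} of the Brinkman--Charikar bound limits what they can do.

\begin{theorem}\label{t:lower}
There are a constant $C$ and, for each $n$, an $\ell_1$ metric on at most $n$
points such that every embedding of it into $\ell_q^m(\ell_1^d)$ with
distortion $\beta$ satisfies
\[
  \log(2d)\ge\frac{\log n}{(C\beta)^q}\quad\text{if }2\le q<\infty,
  \qquad\quad
  \log(2d)\ge\frac{\log n}{m(C\beta)^2}\quad\text{if }q=\infty .
\]
\end{theorem}
\begin{proof}
The second bound follows from the first with $q=2$, since the two norms differ
by a factor of at most $\sqrt m$. So let $q<\infty$.

Let $G_0$ be an edge of length $1$. Obtain the diamond graph $G_{j+1}$ from
$G_j$ by replacing each edge $xy$ by two paths $xuy$ and $xvy$, whose edges are
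half as long. This preserves the old distances, and puts $u,v$ at the same
distance as $x,y$. Take $t=\lfloor\frac12\log n\rfloor\ge\frac14\log n$. The
graph $G_t$ has at most $n$ vertices. It is series-parallel, so its metric is
within an absolute factor $c_0$ of an $\ell_1$ metric \cite{GNRS}. This is our
example.

Let $p=1+1/\log(2d)\le2$, so that $\norm{z}_p\le\norm{z}_1\le2\norm{z}_p$ on
$\RR^d$. An embedding as in the statement gives a map from $G_t$ into
$\ell_q^m(\ell_p^d)$ that stretches every distance by a factor between $1$ and
$2c_0\beta$. By \cite{LN04}, any four points of $\ell_p$, $1<p\le2$, satisfy
\[
 \norm{x-y}_p^2+(p-1)\norm{u-v}_p^2
 \le\norm{x-u}_p^2+\norm{u-y}_p^2+\norm{y-v}_p^2+\norm{v-x}_p^2 .
\]
Fix one table and one replaced edge $xy$. Let $s$, $a$ and $s_1,\dots,s_4$ be
the factors by which this table stretches $xy$, $uv$ and the four new edges,
and let $\bar s^2=\frac14\sum s_i^2$. The inequality above reads
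$s^2+(p-1)a^2\le\bar s^2$, and the triangle inequality gives $s,a\le\bar s$.
Thus
\[
  s^q+(p-1)a^q\le\bar s^{\,q-2}\big(s^2+(p-1)a^2\big)\le\bar s^{\,q}
  \le\tfrac14\textstyle\sum_i s_i^q .
\]
The sum of $a^q$ over the tables is at least $1$. So the average $q$-th power
of the stretch of an edge of $G_j$ grows by at least $p-1$ from each $j$ to the
next. Hence $(p-1)t\le(2c_0\beta)^q$, and we may take $C=4c_0$.\qed
\end{proof}

For constant distortion in subpolynomial dimension, then, no fixed finite $q$
will do, and the number of tables must be unbounded.

\section{Subpolynomial Dimension Reduction}
\label{s:main}

\subsection{The Embedding Theorem}

\begin{theorem}\label{t:main}
Let $0<\eps<1$ and let $m\ge2$ be an integer. Every $\ell_1$ metric on $n$
points embeds with distortion $1+\eps$ into $\ell_\infty^m(\ell_1^d)$, where
\[
  d\le n^{\frac1{m-1}+O(\eta)},\qquad
  \eta=\frac{\log(\eps^{-1}\log\log n)}{\eps\log\log n}.
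\]
In particular, taking $m=\lceil\log n\rceil+1$, it embeds with distortion
$1+\eps$ into a normed space of dimension $n^{O(\eta)}$.
\end{theorem}

We note three consequences. First, the choice $\eps=(\log\log n)^{-1/2}$ gives
distortion $1+o(1)$ and dimension $n^{o(1)}$ together. The target depends only
on $n$, so a single normed space of dimension $n^{o(1)}$ contains almost
isometric copies of all $n$-point subsets of $\ell_1$.

Second, the dependence on the number of tables is right. Fix $\beta>1$ and
$m\ge2$, and let $n\to\infty$. By Theorems~\ref{t:lower} and~\ref{t:main}, the
worst-case table length needed for distortion $\beta$ is $n^{\Theta(1/m)}$,
with constants depending only on $\beta$. Already three tables of length
$n^{1/2+o(1)}$ give distortion $1+\eps$, where a single table needs length
$n^{1-O(1/\log(1/\eps))}$.

Third, we get the optimal trade-off for the other norms of
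Section~\ref{s:tables}.

\begin{corollary}\label{c:q}
Fix $2\le q<\infty$ and $\beta\ge4$. For large $n$, the least dimension of a
space $\ell_q^m(\ell_1^d)$ into which all $n$-point $\ell_1$ metrics embed with
distortion $\beta$ is $n^{\Theta(\beta^{-q})}$, with constants depending only
on $q$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{t:lower}. For the upper bound, apply
Theorem~\ref{t:main} with $\eps=1/2$ and $m=\lfloor(\beta/2)^q\rfloor$. In the
norm of $\ell_q^m(\ell_1^d)$ the distortion is at most $2m^{1/q}\le\beta$, and
$m-1\ge\frac12(\beta/2)^q$.\qed
\end{proof}

For $q=2$ this says that the Brinkman--Charikar exponent $1/\beta^2$ is
attained, up to a constant, by the root sum of squares of the table distances.

\paragraph{Arbitrary Norms}
We do not claim that the rate $\eta$ is optimal. Theorem~\ref{t:lower} matches
Theorem~\ref{t:main} for each fixed $m$, but we prove no matching lower bound
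when the target norm is unrestricted. The factor $1/\log\log n$ comes from the
exponential dependence on $K$ in Lemma~\ref{l:average} below.

\subsection{Proofs}
\label{s:proofs}

Near a set of $K$ points, $h$ can be softened without any expansion, by
averaging together the clusterings that agree on these points. This is the
classical proof of the uniform approximation property of $L_1$ \cite{PR}. It
was used for dimension reduction of doubling subsets of $\ell_1$ in \cite{GK}.

\begin{lemma}\label{l:average}
Let $A\subseteq S$ with $1\le|A|\le K$, and let $s>0$. There is a linear map
$T:\RR^\Omega\to\RR^\Omega$ that maps $[0,1]^\Omega$ into itself and satisfies,
for all $z\in\RR^\Omega$ and $x\in S$,
\[
  \norm{Tz}_\mu\le\norm{z}_\mu,\qquad
  \norm{Tz}_\infty\le\frac{2^K}{s}\norm{z}_\mu,\qquad
  \norm{Th(x)-h(x)}_\mu\le2D(x,A)+s .
\]
\end{lemma}
\begin{proof}
Divide $\Omega$ into at most $2^K$ classes according to the restriction of
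$h_\omega$ to $A$. On each class of weight at least $2^{-K}s$, let $Tz$ be the
$\mu$-average of $z$ over the class. On the other classes, whose total weight
is at most $s$, let $Tz=0$. Everything but the last bound is immediate. For
$u\in A$ the vector $h(u)$ is constant on each class, so
$\norm{Th(u)-h(u)}_\mu\le s$. Taking $u$ nearest to $x$, and using
$\norm{(T-I)(h(x)-h(u))}_\mu\le2D(x,u)$, gives the last bound.\qed
\end{proof}

The next lemma lets us glue these maps together, and it is the heart of the
proof. Property (ii) is modeled on the gentle partitions of unity of Lee and
Naor \cite{LN05}, and we count scales by the growth of balls, as in \cite{FRT}.
What we need beyond these is a constant in (ii) that is arbitrarily small, in
a space that need not be doubling. We get it by spreading each point over many
scales, at nearly all of which the balls around that point grow slowly.

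\begin{lemma}\label{l:partition}
Let $D$ be any pseudometric on $S$. Let $r>0$, $0<\eps<1$, and let $K\ge2$ be
an integer. Put
\[
  b=\lceil\log(2K)\rceil,\qquad \Lambda=\frac{256\,b}{\eps},\qquad
  J=\Big\lceil\frac{32\log n}{\eps\log K}\Big\rceil .
\]
There are finitely many functions $a_i:S\to[0,1]$ with $\sum_ia_i=1$, sets
$A_i\subseteq S$ with $1\le|A_i|\le K$, and radii
$s_i\in[r\Lambda^{-J},r\Lambda^{-1}]$, such that for all $x,y\in S$:
\begin{enumerate}
\item[(i)] if $a_i(x)>0$, then $D(x,A_i)\le3s_i$;
\item[(ii)] $\sum_is_i\,|a_i(x)-a_i(y)|\le\eps D(x,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Good scales.} Let $r_j=r\Lambda^{-j}$, and let $B(x,s)\subseteq S$ denote
the closed ball. For $1\le j\le J$ let
\[
  S_j=\{x\in S: |B(x,r_{j-1})|\le K\,|B(x,r_j)|\}.
\]
For fixed $x$, the ratios $|B(x,r_{j-1})|/|B(x,r_j)|$ are at least $1$ and have
product at most $n$. Hence
\begin{equation}\label{e:bad}
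  |\{j: x\notin S_j\}|\le\frac{\log n}{\log K}\le\frac{\eps J}{32}.
\end{equation}
Define $\theta_j(x)=\max\{0,1-D(x,S_j)/r_j\}$, with $\theta_j=0$ if $S_j$ is
empty.

\smallskip\noindent
\emph{Weights of the scales.} Let $\sigma_0=0$ and
\[
  \sigma_j(x)=\min\Big\{1,\ \frac2J\sum_{l=1}^j\theta_l(x)\Big\},\qquad
  w_j(x)=\sigma_j(x)-\sigma_{j-1}(x)\ge0 .
\]
Since $\theta_j=1$ on $S_j$, \eqref{e:bad} gives
$\sum_jw_j(x)=\sigma_J(x)=1$. Also, $w_j(x)>0$ implies $\theta_j(x)>0$.

For $x,y\in S$ we have
$|w_j(x)-w_j(y)|\le\frac4J\sum_{l\le j}|\theta_l(x)-\theta_l(y)|$. The quantity
$r_l|\theta_l(x)-\theta_l(y)|$ is at most $D(x,y)$, and it vanishes when both
points are in $S_l$. By \eqref{e:bad}, it is nonzero for at most $\eps J/16$
values of $l$. Using $\sum_{j\ge l}r_j\le2r_l$, we obtain
\begin{equation}\label{e:across}
  \sum_jr_j|w_j(x)-w_j(y)|\le\frac8J\sum_lr_l|\theta_l(x)-\theta_l(y)|
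  \le\frac\eps2D(x,y).
\end{equation}

\smallskip\noindent
\emph{Nets.} Let $V_j$ be a maximal subset of $S_j$ with pairwise distances
greater than $2r_j$, and let $R_j=r_{j-1}/8=\Lambda r_j/8$. By maximality,
\begin{equation}\label{e:near}
  \theta_j(x)>0\quad\Longrightarrow\quad D(x,V_j)\le3r_j\le R_j/2 .
\end{equation}
Every nonempty $U\subseteq V_j$ of diameter at most $4R_j$ has at most $K$
points. Indeed, let $v\in U$ minimize $|B(v,r_j)|$. The balls $B(u,r_j)$,
$u\in U$, are disjoint and lie in $B(v,r_{j-1})$. Since $v\in S_j$,
\[
  |U|\,|B(v,r_j)|\le|B(v,r_{j-1})|\le K\,|B(v,r_j)| .
\]

\smallskip\noindent
\emph{Weights within a scale.} Fix $j$. For $x$ with $\theta_j(x)>0$, define
$t(x)\in\RR^{V_j}$ by $t_v(x)=\max\{0,1-D(x,v)/R_j\}$. This vector has at most
$K$ nonzero entries, and $\norm{t(x)}_b\ge1/2$ by \eqref{e:near}. Let
\[
  \hat t(x)=t(x)/\norm{t(x)}_b,\qquad \phi_{j,v}(x)=\hat t_v(x)^b ,
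\]
so that $\sum_v\phi_{j,v}(x)=1$. If also $\theta_j(y)>0$, then
\[
  \norm{\hat t(x)-\hat t(y)}_b\le\frac{2\norm{t(x)-t(y)}_b}{\norm{t(x)}_b}
  \le4(2K)^{1/b}\frac{D(x,y)}{R_j}\le\frac{8D(x,y)}{R_j}.
\]
For $\xi,\zeta\ge0$ we have
$|\xi^b-\zeta^b|\le b|\xi-\zeta|(\xi^{b-1}+\zeta^{b-1})$. H\"older's inequality
now gives
\begin{equation}\label{e:within}
  \sum_v|\phi_{j,v}(x)-\phi_{j,v}(y)|\le2b\,\norm{\hat t(x)-\hat t(y)}_b
  \le\frac{16\,b\,D(x,y)}{R_j}=\frac{\eps D(x,y)}{2r_j}.
\end{equation}

\smallskip\noindent
\emph{The partition of unity.} For $i=(j,v)$ with $1\le j\le J$ and
$v\in V_j$, let
\[
  s_i=r_j,\qquad A_i=V_j\cap B(v,2R_j),\qquad a_i(x)=w_j(x)\,\phi_{j,v}(x),
\]
where $a_i(x)=0$ if $w_j(x)=0$. Then $\sum_ia_i=1$ and $1\le|A_i|\le K$. If
$a_i(x)>0$, then $D(x,v)<R_j$, and by \eqref{e:near} some $u\in V_j$ is within
$3r_j\le R_j$ of $x$. This $u$ lies in $A_i$, which proves (i).

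For (ii), the triangle inequality and \eqref{e:within} give, for each $j$,
\[
  \sum_{v}|a_{(j,v)}(x)-a_{(j,v)}(y)|
  \le|w_j(x)-w_j(y)|+\min\{w_j(x),w_j(y)\}\,\frac{\eps D(x,y)}{2r_j}.
\]
Here \eqref{e:within} is needed only if the minimum is positive, and then both
$\theta_j(x)$ and $\theta_j(y)$ are positive. Multiply by $r_j$, sum over $j$,
and use \eqref{e:across} and $\sum_jw_j(x)=1$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:soft}]
Apply Lemma~\ref{l:partition} with $K=\lceil\sqrt{\log n}\,\rceil$ and with
$\eps/7$ in place of $\eps$. Let $T_i$ be the map given by
Lemma~\ref{l:average} for $A_i$ and $s_i$, and define
\[
  \psi(x)=\sum_ia_i(x)\,T_ih(x)\in[0,1]^\Omega .
\]
Write $e_i(x)=T_ih(x)-h(x)$. By (i), if $a_i(x)>0$ then
$\norm{e_i(x)}_\mu\le7s_i\le r$. This proves \eqref{e:s1}.

Fix $x,y$, and let $z=h(x)-h(y)$ and $c_i=\min\{a_i(x),a_i(y)\}$. Then
\begin{align*}
  \psi(x)-\psi(y)={}&\sum_ic_iT_iz+\Big(1-\sum_ic_i\Big)z\\
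  &+\sum_i(a_i(x)-c_i)\,e_i(x)-\sum_i(a_i(y)-c_i)\,e_i(y).
\end{align*}
The first line on the right is a convex combination of vectors of norm at most
$D(x,y)$. In the second line, $e_i(x)$ occurs only if $a_i(x)>0$, and likewise
for $y$. So its norm is at most $7\sum_is_i|a_i(x)-a_i(y)|$, which is at most
$\eps D(x,y)$ by (ii). This proves \eqref{e:s2}.

Finally, write
$\psi(x)-\psi(y)=\sum_ia_i(x)T_iz+\sum_i(a_i(x)-a_i(y))T_ih(y)$. Since
$s_i\ge r\Lambda^{-J}$ and $\norm{T_ih(y)}_\infty\le1$, Lemma~\ref{l:average}
and (ii) give \eqref{e:s3} with $L=(2^K+1)\Lambda^J$. We have
$\Lambda=O(\eps^{-1}\log\log n)$ and $J=O(\log n/(\eps\log\log n))$. Therefore
$\log L\le K+1+J\log\Lambda=O(\eta\log n)$.\qed
\end{proof}

The distances may span arbitrarily many ranges, so each table must serve many
of them. Reusing coordinates periodically across scales is a standard device.
For $\ell_1$ metrics it can be done with no expansion, by splitting the set of
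clusterings.

\begin{lemma}\label{l:split}
Let $D$ be an $\ell_1$ metric on $S$, let $0<\eps<1$ and $m\ge2$, and put
$\Delta=(n/\eps)^{1/(m-1)}$. There are $\ell_1$ metrics $D_t$, $t\in\ZZ$, only
finitely many of them nonzero, such that:
\begin{enumerate}
\item[(i)] $\sum_{t\equiv k\ (\mathrm{mod}\ m)}D_t=D$ for every $k$;
\item[(ii)] if $\Delta^t\le D(x,y)<\Delta^{t+1}$, then
  $D_t(x,y)\ge(1-\eps)D(x,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Discard the constant clusterings. For each remaining $\omega$, let
$\lambda(\omega)>0$ be the smallest distance of a pair separated by $h_\omega$.
For every $s>0$,
\begin{equation}\label{e:forest}
  \mu\{\omega:\lambda(\omega)<s\}\le ns .
\end{equation}
To see this, take a spanning forest of the graph of pairs at distance less than
$s$. A clustering with $\lambda(\omega)<s$ is nonconstant on some component, so
it separates an edge of the forest. The forest has fewer than $n$ edges, and
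the clusterings that separate any one of them have weight less than $s$.

Let $D_t$ be given by \eqref{e:cuts} with $\Omega$ replaced by
\[
  \Omega_t=\{\omega:\Delta^{t+1-m}\le\lambda(\omega)<\Delta^{t+1}\}.
\]
As $t$ runs over a residue class modulo $m$, these sets partition $\Omega$,
which gives (i). For a pair as in (ii), every clustering that separates it has
$\lambda(\omega)<\Delta^{t+1}$. By \eqref{e:forest}, those with
$\lambda(\omega)<\Delta^{t+1-m}=\eps\Delta^t/n$ have weight at most
$\eps\Delta^t\le\eps D(x,y)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:main}]
Let $\delta=\eps/30$, and take $\Delta$ and the metrics $D_t$ from
Lemma~\ref{l:split} with $\delta$ in place of $\eps$. Apply
Theorem~\ref{t:range} to each $D_t$, with accuracy $\delta$ and range
$[\Delta^t/2,\Delta^{t+1}]$. Padding with zeros, we get maps
$f_t:S\to\ell_1^d$ with a common dimension
\[
  d\le2\Delta\,n^{O(\eta)}=n^{\frac1{m-1}+O(\eta)} .
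\]
We take $f_t=0$ when $D_t=0$. Define the $k$-th table by
\[
  F_k=\sum_{t\equiv k\ (\mathrm{mod}\ m)}f_t,\qquad k=1,\dots,m .
\]
By Lemma~\ref{l:split}(i),
$\norm{F_k(x)-F_k(y)}_1\le(1+3\delta)D(x,y)$ for all $k$, $x$ and $y$.

If $D(x,y)>0$, choose $t$ with $\Delta^t\le D(x,y)<\Delta^{t+1}$, and let
$k\equiv t\pmod m$. By Lemma~\ref{l:split}, $D_t(x,y)$ lies in the range
preserved by $f_t$, and the other metrics in the same residue class add up to
at most $\delta D(x,y)$ on this pair. Hence
\begin{align*}
  \norm{F_k(x)-F_k(y)}_1
  &\ge(1-9\delta)(1-\delta)D(x,y)-(1+3\delta)\,\delta D(x,y)\\
  &\ge(1-11\delta)D(x,y).
\end{align*}
So $F=(F_1,\dots,F_m)$ maps $S$ into $\ell_\infty^m(\ell_1^d)$ with distortion
at most $(1+3\delta)/(1-11\delta)\le1+\eps$.\qed
\end{proof}

\end{document}
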